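# Perfect Information Bounds with Inner Problems of Limited Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Haugh shrink the inner problems of an information relaxation by changing the state transitions and correcting with likelihood ratios. We ask how good the resulting bound can be when each inner problem may contain at most $N$ state-time pairs. We answer this to first order, as the discount factor $\alpha$ tends to one, for perfect information relaxations of a finite communicating Markov decision process with a Bellman feasible approximate value function. The best bound multiplies the error of the approximation by $\alpha^{N/\kappa}$, up to $o(1/(1-\alpha))$ times the largest Bellman residual. The constant $\kappa$ is the least long-run average number of reachable states attainable *without* likelihood ratios. The reformulations that attain this bound use the optimal value function, depend on past noise, and lower the approximation by a constant. In the same setting we identify a threshold $K^*$: with fewer than $K^*$ states per period the improvement is at most a constant multiple of the largest residual, while $2K^*$ states per period give asymptotically tight bounds. For overloaded multiclass queues with a fixed total load spread evenly over the classes, $\kappa$ is exponential in the number of classes.

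**Keywords:** information relaxations, change of measure, couplings, multiclass queues.

## 1. Introduction

An information relaxation bounds the optimal cost of a dynamic program (DP) by revealing the future and optimizing in each scenario. The bound is useful only if these inner problems are much smaller than the DP itself. When actions influence states, they often are not.

Brown and Haugh (2015, 2017), hereafter BH, address this by reformulating the state transitions. A reformulation can shorten the horizon. It can also send different actions to the same state and record their differences in likelihood ratios. In a *weak formulation*, a single state remains in each period. Every reformulation gives a bound at least as good as the Bellman feasible approximation $\bar V$ from which the penalty is built.

The improvement can be small, however. In the queueing examples of BH, perfect information reduces the best gap from 7.58% to 1.31% at discount factor 0.9, but only from 1.42% to 1.27% at 0.999. Perhaps better reformulations remain to be found, or perhaps small inner problems cannot do better. We therefore ask: *among all reformulations whose inner problems have at most $N$ state-time pairs, what is the best bound?*

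For finite communicating problems and perfect information, we show that the best such bound $L_N$ satisfies

$$V(x_0)-L_N=\alpha^{N/\kappa}\big(V(x_0)-\bar V(x_0)\big)+o\Big(\frac{R}{1-\alpha}\Big)\qquad\text{as }\alpha\to1,$$

uniformly in $N$ and in the costs. Here $V$ is the optimal value function and $R$ is the largest Bellman residual of $\bar V$. To first order, then, an inner problem of size $N$ is worth at best $N/\kappa$ steps of value iteration from $\bar V$.

The constant $\kappa$ is defined through couplings of the original transition probabilities, with no change of measure. Over long horizons, therefore, likelihood ratios cannot lower the number of states that must be paid for each period. What they can do is correct an inaccurate penalty, at no first-order cost in size.

The upper limit on $L_N$ covers every reformulation of BH. To attain it we enlarge their class in two ways: transitions may depend on earlier noise in the scenario, and $\bar V$ may be lowered by a constant. Like the ideal penalty in strong duality, the construction uses $V$ and is not an algorithm.

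We also study a cap on the number of states per period, and we give explicit estimates for the multiclass queue that hold at every discount factor.

### 1.1. Literature Review and Outline

Information relaxations for general DPs are due to Brown, Smith, and Sun (2010) and Rogers (2007), who introduced weak formulations. The closest work is BH; section numbers below refer to their 2015 version. They observe that zero likelihood ratios weaken their bounds over long horizons (§4.4), show that a weak formulation can be tight without a penalty (§B.3), and propose optimizing the reformulation (§5). Their improvement guarantee, like that of Desai, Farias, and Moallemi (2013), bounds the improvement from below for a given construction. Chen, Ma, Liu, and Yu (2020) iterate such improvements. Soheili, Nadarajah, and Yang (2026) compare methods of fitting value function approximations under a time budget. We know of no earlier result that limits the improvement over all reformulations of a given size.

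Our construction uses zero-variance importance sampling (see Awad, Glynn, and Rubinstein 2013). The idea that a change of measure can replace a penalty comes from the multiplicative dual for optimal stopping (Jamshidian 2007). Chen and Glasserman (2007) compare that dual with the additive one, including over long horizons. Simultaneous couplings by random maps are familiar from Propp and Wilson (1996). The one-period version of the problem defining $\kappa$ is the minimal coupling problem studied by Makur and Singh (2023).

Section 2 formulates the problem. Section 3 presents the main results, Section 4 treats the multiclass queue, and Section 5 concludes. Appendix A contains the proofs and Appendix B a sharpness example.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The state space $X$ and the action sets $U(x)$ are finite and nonempty. Action $u$ in state $x$ costs $c(x,u)$ and leads to $y$ with probability $P_u(x,y)$. We minimize expected discounted cost from $x_0$, with discount factor $\alpha\in(0,1)$. We write $P_uf(x)=\sum_yP_u(x,y)f(y)$.

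Throughout, we assume the problem is *communicating*: every state can be reached from every other under some policy. There is then a finite $d\ge1$ such that any state can be reached from any other in expected time at most $d$.

We also assume throughout that $\bar V$ is *Bellman feasible*, meaning that its residual

$$r(x,u):=c(x,u)+\alpha P_u\bar V(x)-\bar V(x)$$

is nonnegative. Let $R:=\max r$ and $D:=V-\bar V$. Then

$$D(x)=\min_u\{r(x,u)+\alpha P_uD(x)\},\qquad 0\le D\le\frac R{1-\alpha},\qquad \max D-\min D\le dR.\tag{1}$$

The last inequality follows by moving as quickly as possible to a minimizer of $D$.

### 2.2. Reformulations and Review of BH

A scenario is a sequence $w_1,w_2,\ldots$ of independent uniform variables, and $\mathcal F_t:=\sigma(w_1,\ldots,w_t)$. A *reformulation* specifies $\mathcal F_{t+1}$-measurable successors $\tilde s_t(x,u)\in X\cup\{x^a\}$, where $x^a$ is absorbing and costless. In BH, $\tilde s_t$ depends on the scenario only through $w_{t+1}$. The *weight* of a transition is

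$$\varphi_t(x,u):=\frac{P_u(x,y)}{\mathbb P(\tilde s_t(x,u)=y\mid\mathcal F_t)}\quad\text{when }\tilde s_t(x,u)=y\in X,$$

and is zero at absorption. Absolute continuity is not required, so in general

$$\mathbb E\big[\varphi_t(x,u)\mathbf 1\{\tilde s_t(x,u)=y\}\mid\mathcal F_t\big]\le P_u(x,y).\tag{2}$$

The *reachable sets* are $S_0:=\{x_0\}$ and

$$S_{t+1}:=\{\tilde s_t(x,u):x\in S_t,\ u\in U(x),\ \varphi_t(x,u)>0\}.$$

We require $S_t$ to be eventually empty, almost surely. The perfect information inner problem is

$$W_t(x)=\min_u\big\{r(x,u)+\alpha\varphi_t(x,u)W_{t+1}(\tilde s_t(x,u))\big\},\qquad x\in S_t,\tag{3}$$

where terms with zero weight vanish. This is recursion (12) of BH with $\bar V$ subtracted. The bound is $L:=\bar V(x_0)+\mathbb E[W_0(x_0)]$. Weak duality holds: $\bar V(x_0)\le L\le V(x_0)$ (see Appendix A.1).

For any constant $b\ge0$, the function $\bar V-b$ is also Bellman feasible, with residual $r+(1-\alpha)b$. A *design* is a reformulation together with such a constant, and its bound $L$ is computed from $\bar V-b$. The symbols $R$ and $D$ always refer to $\bar V$ itself.

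The *size* of an inner problem is $\sum_t|S_t|$, the number of evaluations in (3). Its *width* is $\max_t|S_t|$. We define

- $L_N$ as the supremum of $L$ over designs with size at most $N$ almost surely;
- $L^K$ as the supremum of $L$ over designs with width at most $K$ almost surely.

A cap on expected size would mean little. One could meet it by absorbing immediately in nearly all scenarios and giving the rest a very large weight.

### 2.3. Couplings and the Number of Reachable States

A *coupling at* a nonempty set $S\subseteq X$ is a random map $f$ from $\{(x,u):x\in S,\ u\in U(x)\}$ to $X$ such that each $f(x,u)$ has law $P_u(x,\cdot)$. We write $f(S)$ for its image. A coupling is a way to simulate all transitions from $S$ at once, without likelihood ratios.

A *work function* is a function $g$ on subsets of $X$ that is nondecreasing under inclusion and has $g(\emptyset)=0$. The least expected work over $n$ periods using only couplings is given by $G_0:=0$ and

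$$G_n(S):=g(S)+\min_{\text{couplings }f\text{ at }S}\mathbb E\big[G_{n-1}(f(S))\big].\tag{4}$$

The laws of couplings at $S$ form a polytope, and the minimum is attained at a vertex. Thus (4) is a DP with finitely many states and actions. For such a DP, $G_n(S)/n$ converges to the optimal average cost from $S$, and one stationary deterministic policy attains this limit from every $S$ (Puterman 1994, Ch. 9). Define

$$\kappa_g:=\min_{S\ne\emptyset}\ \lim_{n\to\infty}G_n(S)/n.$$

Under that policy, some recurrent class of sets has stationary mean work $\kappa_g$. We fix such a class, together with its couplings, and call it $\mathcal R_g$.

Two work functions matter here.

(i) The *coupling rate* $\kappa$ is $\kappa_g$ for $g(S)=|S|$.

(ii) The *coupling width* $K^*$ is the least $K$ such that $\kappa_g=0$ for $g(S)=\mathbf 1\{|S|>K\}$.

Both depend only on $P$, and $1\le\kappa\le K^*\le|X|$. They can be far below $|X|$. For instance, if the state consists of an exogenous component and a controlled component with $m$ values, then $K^*\le m$.

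## 3. Inner Problem Size and Bound Quality

### 3.1. Main Results

The first result limits every design, at every discount factor.

**Proposition 3.1. (Limit on Improvement)** *Let $P$ be finite and communicating, let $g$ be a work function, and let $0<k<\kappa_g$. There is a constant $C$, depending only on $P$, $g$ and $k$, with the following property. For all $\alpha$, $c$, $x_0$, Bellman feasible $\bar V$ and $N\ge0$, every design with $\sum_tg(S_t)\le N$ almost surely satisfies*

$$V(x_0)-L\ge\alpha^{N/k}\big(V(x_0)-\bar V(x_0)\big)-CR.\tag{5}$$

To see why, compare the cumulative weights of different action sequences over a block of periods. If the smallest weight has mean noticeably below one, the inner problem can select it and discard a fixed share of all remaining cost. Otherwise the weights nearly agree. A weight common to all action sequences can be moved into the distribution of the scenario, and what remains is a coupling. The block must then use about as much work as a coupling does.

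The proof also applies to reformulations with no cap on work. For $b=0$, it gives

$$\mathbb E\Big[W_0(x_0)\,\mathbf 1\Big\{\sum_tg(S_t)\le N\Big\}\Big]\le(1-\alpha^{N/k})D(x_0)+CR.\tag{6}$$

Any further improvement must come from scenarios with larger inner problems.

The next result shows that the limit is attained to first order.

**Theorem 3.1. (Best Bound of a Given Size)** *Let $P$ be finite and communicating. There is a function $\epsilon(\alpha)$, depending only on $P$ and tending to zero as $\alpha\to1$, such that for all $c$, $x_0$, Bellman feasible $\bar V$ and $N\ge1$,*

$$\Big|V(x_0)-L_N-\alpha^{N/\kappa}\big(V(x_0)-\bar V(x_0)\big)\Big|\le\epsilon(\alpha)\frac R{1-\alpha}.\tag{7}$$

By comparison, $T$ steps of value iteration from $\bar V$ leave an error between $\alpha^T\min D$ and $\alpha^T\max D$. Each of those steps updates $|X|$ states, whereas the best inner problem pays $\kappa$ states for the same first-order progress.

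The theorem is informative when $\bar V$ is wrong by a fixed amount per period, so that $D$ is of order $R/(1-\alpha)$. In that case, closing a fraction $\theta\in(0,1)$ of the gap takes inner problems of size asymptotic to

$$\frac{\kappa}{1-\alpha}\,\log\frac1{1-\theta}.$$

The construction tilts the transitions toward states of higher value, so that a favorable transition carries an offsetting weight. The tilt is small, and we implement it by occasionally running a second copy of the optimal coupling until the two copies merge.

### 3.2. The Number of States per Period

A cap on width produces a threshold.

**Corollary 3.1. (Width Threshold)** *Let $P$ be finite and communicating. There are a constant $C$ and a function $\epsilon(\alpha)\to0$ as $\alpha\to1$, depending only on $P$, such that for all $\alpha$, $c$, $x_0$ and Bellman feasible $\bar V$:*

*(i) If $1\le K<K^*$, then $L^K\le\bar V(x_0)+CR$.*

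*(ii) If $K\ge2K^*$, then $L^K\ge V(x_0)-\epsilon(\alpha)R/(1-\alpha)$.*

Below the coupling width, no choice of likelihood ratios or absorption time improves the bound per period in the limit, as long as $R$ stays bounded. This holds even if the design is chosen anew for each $\alpha$.

The factor two in (ii) cannot be reduced. For every $K\ge2$, Appendix B gives a problem with $K^*=K$, $\bar V=0$ and $R=1$ in which $V(x_0)$ is of order $(1-\alpha)^{-1}$ but $L^{2K-1}=O((1-\alpha)^{-1/2})$.

### 3.3. A Simple Example

Consider the example in §B.3 of BH, repeated indefinitely. There is a good state and a bad state. From either, actions 1 and 2 lead to the good state with probabilities 0.6 and 0.7. The bad state costs 1. In the good state, the actions cost 0 and 0.2. We take $\bar V=0$, so $R=1$. It is optimal to use action 2 only in the bad state, and $(1-\alpha)V\to4/11$.

Over two periods, BH find a weak formulation that is exactly tight. In the repeated problem, let $m$ be the supremum of $\mathbb E[W_0]$ over initial states and reformulations of width one. Choosing the action with the smaller weight gives

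$$m\le1+\alpha m\sum_y\min_uP_u(x,y)=1+0.9\,\alpha m.$$

Thus $m\le10$ for every $\alpha$.

Every coupling separates the two actions with probability at least 0.1, and a common uniform variable attains this. Hence $\kappa=1.1$ and $K^*=2$. One state per period closes a vanishing fraction of the gap. By Theorem 3.1, inner problems of size about $1.1\log(100)/(1-\alpha)$ close 99% of it in the limit.

## 4. Application to a Multiclass Queue

The constant $C$ above can be very large. For the queueing model of BH we can give explicit estimates.

### 4.1. The Model

There are $I$ classes with buffers $B_i\ge1$. In each period at most one event occurs. A class $i$ customer arrives with probability $\lambda_i>0$ and is lost if the buffer is full. If class $i$ is in service, a service completes with probability $\nu_i>0$. We normalize $\sum_i(\lambda_i+\nu_i)=1$. The server must choose a nonempty class whenever there is one. This model is communicating.

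Let $\rho_i:=\lambda_i/\nu_i$, $\rho:=\sum_i\rho_i$ and $\rho_{\max}:=\max_i\rho_i$. As in the examples of BH, we assume overload: $\rho>1$.

### 4.2. Results

Define

$$\omega:=1-\frac1\rho,\qquad H:=\Big\lceil\frac4{\rho-1}\sum_i\frac{B_i}{\nu_i}\Big\rceil,\qquad K_0:=\frac\omega8\exp\Big(\frac{\omega^2}{20\rho_{\max}}\Big).$$

**Proposition 4.1.** *If $\rho>1$, then $\kappa\ge2K_0$. Moreover, for all $\alpha$, $c$, $x_0$ and Bellman feasible $\bar V$, every design of width at most $K_0$ satisfies*

$$L\le\bar V(x_0)+8HR/\omega.$$

Suppose that $\rho$ is fixed, $\rho_{\max}=O(1/I)$, buffers are bounded, and each $\nu_i$ is of order $1/I$. Then $K_0$ is exponential in $I$, while $H=O(I^2)$. Inner problems of subexponential width therefore improve a Bellman feasible bound, such as a Lagrangian bound, by only $O(I^2R)$, however close $\alpha$ is to one. This is a statement about growth in $I$; the constants are too coarse to be informative at $I=16$.

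## 5. Conclusion

For perfect information bounds on a finite communicating problem with light discounting, one number governs the trade-off between inner problem size and improvement on a Bellman feasible approximation. That number is determined by couplings of the original transitions. This suggests designing small inner problems by making trajectories merge, and using likelihood ratios only for small corrections.

Several questions remain. We have not treated imperfect information, inner problems solved without enumerating states, or the regenerative approach to average costs in §B.4 of BH. We also do not know the order of the error in (7), or the best bound when transitions may not depend on past noise.

## A. Proofs

### A.1. Preliminaries

A *scheme* is any system of $\mathcal F_{t+1}$-measurable successors and nonnegative weights that satisfies (2) and has zero weight at absorption. Reformulations are schemes. Let $W^T_t$ be zero for $t\ge T$ and satisfy (3) for $t<T$. For a reformulation, $W_0^T\uparrow W_0$.

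For a deterministic Markov policy $\pi$, let $x_t^\pi$ and $u_t^\pi$ be its states and actions in the scheme. Let $\Phi_t^\pi$ be the product of its first $t$ weights; this product stays zero once it is zero. By (2) and induction, $\Phi_t^\pi$ is a supermartingale and

$$\mathbb E\big[\Phi_t^\pi\mathbf 1\{x_t^\pi=y\}\big]\le\mathbb P^\pi(x_t=y),\tag{8}$$

where $\mathbb P^\pi$ refers to the primal DP. Since $r\ge0$, in every scenario and for all $\pi$, $n$ and $T$,

$$W_0^T(x_0)\le\sum_{t<n}\alpha^t\Phi_t^\pi r(x_t^\pi,u_t^\pi)+\alpha^n\Phi_n^\pi W_n^T(x_n^\pi).\tag{9}$$

Taking $n=T$ and an optimal policy, and letting $T\to\infty$, proves weak duality.

Conditionally on $w_1,\ldots,w_n$, the periods from $n$ onward again form a scheme, which is a reformulation if the original was. Started from any $y\in S_n$, its reachable sets are contained in $S_n,S_{n+1},\ldots$.

### A.2. The Limit on Improvement

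The following lemma shows that a scheme whose weights nearly agree needs nearly as much work as a coupling.

**Lemma A.1.** *Fix $n\ge1$, and let $M$ be the number of $n$-period deterministic Markov policies. For any scheme, let $\Delta:=1-\mathbb E[\min_\pi\Phi_n^\pi]$ and $Y:=\sum_{t<n}g(S_t)$. Then, for every $\pi$,*

$$\mathbb E[\Phi_n^\pi Y]\ge G_n(\{x_0\})-2n\,g(X)(nM+1)\Delta.$$

**Proof.** Let $\xi_t:=\min_\pi\Phi_t^\pi$ and $\zeta_t:=\max_\pi\Phi_t^\pi-\xi_t$. As a minimum of supermartingales, $\xi_t$ is a supermartingale, so $\mathbb E\xi_t\ge1-\Delta$ for $t\le n$. Hence

$$\mathbb E\zeta_t\le\sum_\pi\mathbb E[\Phi_t^\pi-\xi_t]\le M\Delta.$$

Let $\ell_t:=\min\{\varphi_t(x,u):x\in S_t,\ u\in U(x)\}$, with $\ell_t:=0$ if $S_t=\emptyset$, and let $\Lambda_t:=\prod_{i<t}\ell_i$. Then $\mathbb E[\ell_t\mid\mathcal F_t]\le1$ and $\Lambda_t\le\xi_t$. If $S_t\ne\emptyset$, some policy reaches the pair attaining $\ell_t$. Thus $\xi_{t+1}\le(\xi_t+\zeta_t)\ell_t$, which also holds if $S_t=\emptyset$. Subtracting $\Lambda_{t+1}=\Lambda_t\ell_t$ and taking expectations gives

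$$\mathbb E[\xi_{t+1}-\Lambda_{t+1}]\le\mathbb E[\xi_t-\Lambda_t]+M\Delta.$$

Therefore

$$1-\mathbb E\Lambda_n\le(nM+1)\Delta.\tag{10}$$

Now condition on $\mathcal F_t$ with $S_t\ne\emptyset$. Give each map $f$ the mass $\mathbb E[\ell_t\mathbf 1\{\tilde s_t=f\text{ on }S_t\}\mid\mathcal F_t]$. By (2), each marginal of this measure is at most $P_u(x,\cdot)$. Each falls short by the same total mass, $1-\mathbb E[\ell_t\mid\mathcal F_t]$. Adding that mass times the product of the normalized shortfalls yields a coupling at $S_t$. By (4),

$$G_{n-t}(S_t)\le g(S_t)+\mathbb E[\ell_tG_{n-t-1}(S_{t+1})\mid\mathcal F_t]+n\,g(X)\big(1-\mathbb E[\ell_t\mid\mathcal F_t]\big).$$

Multiply by $\Lambda_t$, which vanishes when $S_t=\emptyset$. Taking expectations and summing over $t<n$ gives

$$G_n(\{x_0\})\le\sum_{t<n}\mathbb E[\Lambda_tg(S_t)]+n\,g(X)(1-\mathbb E\Lambda_n).$$

Since $\Lambda_t$ is a supermartingale and $g(S_t)$ is $\mathcal F_t$-measurable,

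$$\mathbb E[\Lambda_tg(S_t)]\le\mathbb E[\Lambda_ng(S_t)]+g(X)(1-\mathbb E\Lambda_n).$$

The lemma follows from (10) and $\Lambda_n\le\Phi_n^\pi$. $\square$

**Proof of Proposition 3.1.** Since $k<\kappa_g$, we can choose $n$ with $G_n(\{x\})\ge nk+1$ for all $x$. Set

$$\Delta_0:=\frac1{2n\,g(X)(nM+1)},\qquad C:=d+\frac{nM+d}{\Delta_0}.$$

First take $b=0$. Let $\bar D:=\max D$ and $\psi(N):=1-\alpha^{N/k}$, and define

$$F(x,N):=\big[D(x)-\bar D+CR\big]+\bar D\,\psi(N).$$

By (1), the bracket is at least $(C-d)R\ge0$. The function $\psi$ is nonnegative, increasing and concave on $[0,\infty)$.

We claim that $\mathbb E[W_0^T(x_0)]\le F(x_0,N)$ for all $x_0$, all $N$, and all schemes with work at most $N$. We use induction on $T$; the case $T=0$ is immediate. For $T\ge1$, the induction hypothesis applied from period $n$ onward, with horizon $\max(T-n,0)$, gives

$$\mathbb E[W_n^T(y)\mid\mathcal F_n]\le F(y,N-Y)\qquad\text{for }y\in S_n.\tag{11}$$

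*Case 1: $\Delta>\Delta_0$.* In (9), choose a policy minimizing $\Phi_n^\pi$. This choice is $\mathcal F_n$-measurable. Since $\mathbb E[\max_\pi\Phi_t^\pi]\le M$, (11) and (1) give

$$\mathbb E[W_0^T(x_0)]\le nMR+(1-\Delta_0)\big(F(x_0,N)+dR\big)\le F(x_0,N).$$

The last step uses $\Delta_0F(x_0,N)\ge\Delta_0(C-d)R=(nM+d)R$.

*Case 2: $\Delta\le\Delta_0$.* Let $\mu$ be an optimal stationary policy. Lemma A.1 gives $nk\le\mathbb E[\Phi_n^\mu Y]\le N$. Complete the measure $\Phi_n^\mu\,d\mathbb P$ to a probability by placing the missing mass at $Y=0$. Jensen's inequality gives

$$\mathbb E[\Phi_n^\mu\psi(N-Y)]\le\psi\big(N-\mathbb E[\Phi_n^\mu Y]\big)\le\psi(N-nk).$$

Use (9) with $\mu$, then (11), and apply (8) to $r$ and to the nonnegative bracket in $F$. We obtain

$$\begin{aligned}\mathbb E[W_0^T(x_0)]&\le\mathbb E^\mu\Big[\sum_{t<n}\alpha^tr(x_t,u_t)+\alpha^nD(x_n)\Big]+\alpha^n\big(CR-\bar D+\bar D\psi(N-nk)\big)\\&=D(x_0)+\alpha^nCR-\alpha^{N/k}\bar D\ \le\ F(x_0,N).\end{aligned}$$

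This proves the claim. Letting $T\to\infty$ gives (5) for $b=0$.

For $b>0$, apply this result to $\bar V-b$:

$$V(x_0)-L\ge\alpha^{N/k}D(x_0)-CR+b\big(\alpha^{N/k}-C(1-\alpha)\big).$$

If the last term is nonnegative, (5) follows. Otherwise $\alpha^{N/k}D(x_0)\le CR$ by (1), and (5) follows from weak duality.

For (6), we may assume $g(\{x_0\})\le N$. Multiply each $\varphi_t$ by $\mathbf 1\{\sum_{i\le t+1}g(S_i)\le N\}$. The result is a scheme with work at most $N$, whose inner values are nonnegative and are unchanged on the event in (6). Apply the claim to this scheme. $\square$

### A.3. Attaining the Limit

**Lemma A.2.** *Fix a work function $g$ and $\delta\in(0,1/2)$, and suppose $R=1$. For all $\alpha$ close enough to one and every integer $T$ with $\delta\le(1-\alpha)T\le1/\delta$, there are a design with $b=\delta/(1-\alpha)$ and $S_T=\emptyset$, and random sets $A_t,A_t'\in\mathcal R_g$ for $t<T$, such that:*

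*(i) $S_t\subseteq A_t\cup A_t'$, and $A_t$ follows the Markov chain on $\mathcal R_g$.*

*(ii) $\max_{t<T}\mathbb P(A_t\ne A_t')\to0$.*

*(iii) $W_0(x_0)\ge(1-e_0)(1-\alpha^T)D(x_0)$ for a random $e_0\in[0,1]$ with $\mathbb Ee_0\to0$.*

*The limits are as $\alpha\to1$, uniformly in $c$, $\bar V$, $x_0$ and $T$.*

**Proof.** *Step 1: the function used for tilting.* The shifted residual $r':=r+\delta$ lies in $[\delta,2]$, and the shifted gap is $D':=D+b$. Let $a:=\min D'$, so that $\delta\le(1-\alpha)a\le2$. Set $h:=(1-\alpha)^{-2/3}$ and $\eta:=d/h$. For $\alpha$ close to one, $d\le h\le a$. Define

$$J_t:=D'-\alpha^{T-t}(a-h),\qquad0\le t\le T.$$

Then $\min J_t=(1-\alpha^{T-t})a+\alpha^{T-t}h$, and (1) gives

$$J_t(x)=\min_u\{r'(x,u)+\alpha P_uJ_{t+1}(x)\}\quad(t<T),\tag{12}$$

$$\max J_t-\min J_t\le d,\qquad h\le J_t\le2(T-t+h),\qquad J_0(x_0)\ge(1-\alpha^T)D(x_0).\tag{13}$$

*Step 2: the transitions.* The union of the sets in $\mathcal R_g$ is closed under all transitions of positive probability. By communication it equals $X$. We can therefore choose $A_0=A_0'\in\mathcal R_g$ containing $x_0$. States outside $A_t\cup A_t'$ are absorbed, as are all states in period $T-1$. For $t<T-1$ there are two cases.

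If $A_t=A_t'$, draw independent copies $f,f'$ of the coupling at $A_t$ and an independent uniform variable $v$. Set

$$\tilde s_t(x,u):=\begin{cases}f'(x,u)&\text{if }v<\dfrac{J_{t+1}(f'(x,u))-J_{t+1}(f(x,u))}{P_uJ_{t+1}(x)},\\[2mm] f(x,u)&\text{otherwise.}\end{cases}$$

The threshold is at most $\eta\le1$. Set $A_{t+1}:=f(A_t)$. Set $A_{t+1}':=f'(A_t)$ if $v<\eta$, and $A_{t+1}':=A_{t+1}$ otherwise. Accounting for switches into and out of $y$, the conditional probability of successor $y$ is

$$P_u(x,y)\Big(1+\sum_{y'}P_u(x,y')\frac{J_{t+1}(y)-J_{t+1}(y')}{P_uJ_{t+1}(x)}\Big)=\frac{P_u(x,y)J_{t+1}(y)}{P_uJ_{t+1}(x)}.$$

Hence $\varphi_t(x,u)J_{t+1}(\tilde s_t(x,u))=P_uJ_{t+1}(x)$.

If $A_t\ne A_t'$, draw their couplings $f$ and $f'$ independently. Use $f$ on $A_t$ and $f'$ on $A_t'\setminus A_t$, and set $A_{t+1}:=f(A_t)$ and $A_{t+1}':=f'(A_t')$. These weights all equal one.

Part (i) holds by construction. With $\gamma_t:=\eta\mathbf 1\{A_t\ne A_t'\}$, both cases and (13) give

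$$\varphi_t(x,u)J_{t+1}(\tilde s_t(x,u))\ge(1-\gamma_t)P_uJ_{t+1}(x)\qquad(t<T-1,\ x\in S_t).\tag{14}$$

*Step 3: the two sets usually agree.* When the sets separate, both are successors of one set, so they lie in the same cyclic class of $\mathcal R_g$. They then move independently until they meet. Independent copies of a finite irreducible chain, started in the same cyclic class, have a meeting time with a geometric tail. Let $M'<\infty$ be the sum over $j\ge0$ of the largest probability, over such starting pairs, of not having met by step $j$. A separation occurs in any given period with probability at most $\eta$. Summing over the time of the last separation gives $\mathbb P(A_t\ne A_t')\le M'\eta$, which proves (ii).

*Step 4: the inner value.* Let $\beta_t:=\delta/(2(T-t+h))$, so that $\beta_tJ_t\le\delta$. Starting from $e_T:=1$, define

$$\theta_t:=(1-\gamma_t)(1-e_{t+1}),\qquad e_t:=(1-\beta_t)(1-\theta_t).$$

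We show by backward induction that $W_t\ge(1-e_t)J_t$ on $S_t$. By (14) and (12), and since $\theta_{T-1}=0$, we have for every $t<T$

$$W_t(x)\ge\min_u\{r'(x,u)+\theta_t\alpha P_uJ_{t+1}(x)\}\ge\theta_tJ_t(x)+(1-\theta_t)\delta\ge(1-e_t)J_t(x).$$

Because $e_t\le\gamma_t+(1-\beta_t)e_{t+1}$,

$$\mathbb Ee_0\le\sum_{t<T}\mathbb E\gamma_t+\prod_{t<T}(1-\beta_t)\le TM'\eta^2+\Big(\frac{h+1}{T+h+1}\Big)^{\delta/2}.$$

Both $T\eta^2$ and $h/T$ are $O((1-\alpha)^{1/3})$. Together with (13), this proves (iii). $\square$

**Proof of Theorem 3.1.** If $R=0$, then $\bar V=V$ and the result is immediate. Otherwise rescale so that $R=1$. We will use the fact that

$$\sup_{\alpha,N}\big|\alpha^{N/k}-\alpha^{N/\kappa}\big|\le\sup_{z\in[0,1]}|z^{\kappa/k}-z|\to0\qquad\text{as }k\to\kappa.\tag{15}$$

For the lower estimate on $V(x_0)-L_N$, apply Proposition 3.1 with $g(S)=|S|$ and multiply by $1-\alpha$. Let $\alpha\to1$ and then $k\uparrow\kappa$, using (15).

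For the upper estimate, fix $\delta\in(0,1/2)$ and let

$$T:=\Big\lfloor\min\Big\{\frac N{\kappa+\delta},\ \frac1{\delta(1-\alpha)}\Big\}\Big\rfloor.$$

We show that, uniformly in $c$, $\bar V$, $x_0$ and $N$,

$$V(x_0)-L_N\le\alpha^TD(x_0)+\frac{\delta+o(1)}{1-\alpha}.\tag{16}$$

If $(1-\alpha)T<\delta$, then $1-\alpha^T<\delta$. Immediate absorption gives $L_N\ge\bar V(x_0)$, and (16) follows.

Otherwise use the design of Lemma A.2 with $g(S)=|S|$, modified to absorb every state in period $t$ whenever $\sum_{i\le t}|S_i|+|X|>N$. The size is now at most $N$. The rule is $\mathcal F_t$-measurable, so weights and inner values are unchanged in scenarios where it is never triggered.

By the ergodic theorem, $T^{-1}\sum_{t<T}|A_t|\to\kappa$ in probability, uniformly over the finitely many initial sets. By Lemma A.2(ii), $T^{-1}\sum_{t<T}|A_t'\setminus A_t|\to0$ in mean. Since $N\ge(\kappa+\delta)T$ and $T\ge\delta/(1-\alpha)$, the rule is triggered with probability $o(1)$. Inner values are always nonnegative, so Lemma A.2(iii) gives

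$$L\ge\bar V(x_0)-\frac\delta{1-\alpha}+(1-o(1))(1-\alpha^T)D(x_0).$$

This proves (16). Finally,

$$\alpha^T\le\alpha^{N/(\kappa+\delta)}+\exp(-1/\delta)+(1-\alpha).$$

Substitute this into (16) and multiply by $1-\alpha$. Let $\alpha\to1$ and then $\delta\to0$, using (15). $\square$

**Proof of Corollary 3.1.** For (i), apply Proposition 3.1 with $g(S)=\mathbf 1\{|S|>K^*-1\}$ and $N=0$.

For (ii), we may take $R=1$. Let $g(S)=\mathbf 1\{|S|>K^*\}$. Since $\kappa_g=0$, every set in $\mathcal R_g$ has at most $K^*$ elements. Lemma A.2 with $T=\lfloor1/(\delta(1-\alpha))\rfloor$ gives a design of width at most $2K^*$ with

$$(1-\alpha)(V(x_0)-L)\le\delta+\exp(-1/\delta)+o(1).$$

Let $\alpha\to1$ and then $\delta\to0$. $\square$

### A.4. The Multiclass Queue

**Lemma A.3.** *Let $(\mu,\Gamma)$ be a random pair consisting of a stationary policy and a subset of $X$, independent of the scenario. Let $p,q>0$, and let $H\ge1$ be an integer. Suppose that $\mathbb P(y\in\Gamma)\le q$ for every $y$, and that from every initial state the primal trajectory under $\mu$ satisfies $H^{-1}\sum_{t<H}\mathbb P(x_t\in\Gamma)\ge p$. Then $\kappa\ge p/q$. Moreover, if $K<p/q$, every design of width at most $K$ satisfies $L\le\bar V(x_0)+HR/(p-Kq)$.*

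**Proof.** Run the chain $A_t$ on $\mathcal R_g$ in stationarity, for $g(S)=|S|$, and start from a state in $A_0$. The couplings generate a primal trajectory under $\mu$ with $x_t\in A_t$. Hence $\mathbb P(x_t\in\Gamma)\le q\,\mathbb E|A_t|=q\kappa$, and so $\kappa\ge p/q$.

Next take $b=0$. Let $m$ be the supremum of $\mathbb E[W_0(x_0)]$ over initial states and reformulations of width at most $K$; it is finite by weak duality. Given the scenario, $\Gamma$ misses $S_t$ with probability at least $1-Kq$. On that event, either $\Phi_t^\mu=0$ or $x_t^\mu\notin\Gamma$. Thus (9), with $T\to\infty$, and (8) give

$$(1-Kq)\,\mathbb E[W_0(x_0)]\le HR+m\,\mathbb P(x_t\notin\Gamma)\qquad(t<H).$$

Averaging over $t$ and taking the supremum yields $m\le C'R$, where $C':=H/(p-Kq)$.

For $b>0$ this gives $L\le\bar V(x_0)+C'R-b(1-C'(1-\alpha))$, which suffices if $C'(1-\alpha)\le1$. Otherwise the result follows from weak duality and (1). $\square$

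**Proof of Proposition 4.1.** Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for averages over $t=0,\ldots,H-1$. Under any policy, the expected one-period change in queue $i$ is $\lambda_i\mathbb P(x_{t,i}<B_i)-\nu_i\mathbb P(u_t=i)$. Therefore

$$\big|\rho_i\bar{\mathbb P}(x_i<B_i)-\bar{\mathbb P}(u=i)\big|\le\frac{B_i}{\nu_iH}.\tag{17}$$

The right-hand sides sum to at most $(\rho-1)/4$. Let $z(x):=\sum_i\rho_i\mathbf 1\{x_i=B_i\}$. Summing (17) gives $\bar{\mathbb E}z\ge3(\rho-1)/4$. Since $z\le\rho$,

$$\bar{\mathbb P}\big(z\ge(\rho-1)/4\big)\ge\omega/2.$$

Form a random set $\mathcal J$ by including each class independently with probability $\omega/(5\rho)$. Let $\mu$ give priority to the classes in $\mathcal J$, and define

$$\Gamma:=\{x:\ z(x)\ge(\rho-1)/4,\ \ x_i=0\text{ for all }i\in\mathcal J\}.$$

Under $\mu$, a class in $\mathcal J$ is served whenever one is nonempty. By (17), given $\mathcal J$, this has average probability at most $\sum_{i\in\mathcal J}(\rho_i+B_i/(\nu_iH))$. The mean of this sum is at most $(\omega/(5\rho))(5\rho/4)=\omega/4$. We may therefore take $p=\omega/4$.

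A state with $z(x)\ge(\rho-1)/4$ has at least $(\rho-1)/(4\rho_{\max})$ nonempty classes, and it lies in $\Gamma$ only if $\mathcal J$ misses all of them. We may therefore take $q=\exp(-\omega^2/(20\rho_{\max}))$. Then $p/q=2K_0$ and $p-K_0q=\omega/8$, and Lemma A.3 applies. $\square$

## B. The Factor Two Cannot Be Reduced

Fix $K\ge2$. States are triples $(v,z,z')\in\{1,\ldots,K\}^3$. Action $u\in\{1,\ldots,K\}$ leads from $(v,z,z')$ to $(u,Z,z)$, where $Z$ is uniform. The cost is $\mathbf 1\{v\ne z\}$, so the task is to guess the next value of $Z$. Let $\bar V=0$. The problem is communicating, $R=1$, and $V\ge\alpha(1-1/K)/(1-\alpha)$.

Different actions lead to different states, so $K^*\ge K$. Using one draw of $Z$ for all transitions shows that $K^*=K$.

**Proposition B.1.** *In this problem, $L^{2K-1}\le1+\max\{K,\sqrt{K/(1-\alpha)}\}$.*

**Proof.** Fix $b\ge0$ and let $\sigma:=(1-\alpha)b$. The shifted residual is $r'(x)=\sigma+\mathbf 1\{v\ne z\}$. Let $m$ be the supremum of $\mathbb E[W_0(x)]-r'(x)$ over initial states and reformulations of width at most $2K-1$. Weak duality gives $0\le m\le\alpha(1+\sigma)/(1-\alpha)$.

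Fix one such reformulation and write $\varphi_u:=\varphi_0(x,u)$. If some $\varphi_u=0$, then $W_0(x)=r'(x)$. Split the remaining scenarios into the event $\mathcal A$, on which all $K$ successors have the same middle coordinate $Z$, and the event $\mathcal B$, on which they do not.

On $\mathcal B$, some transition from $S_1$ has zero weight, since otherwise $|S_2|\ge2K$. Some state in $S_1$ therefore has $W_1\le1+\sigma$. With $a:=\mathbb E[\mathbf 1_{\mathcal B}\sum_u\varphi_u]$, the event $\mathcal B$ contributes at most $\alpha(1+\sigma)a$ to $\mathbb E[W_0(x)]-r'(x)$.

On $\mathcal A$ we compare two choices. The action $u=Z$ leads to a state with residual $\sigma$, and (2) gives $\mathbb E[\mathbf 1_{\mathcal A}\varphi_Z]\le\sum_u1/K=1$. A uniformly random action has expected weight at most $1-a/K$ on $\mathcal A$. Thus

$$\mathbb E[W_0(x)]-r'(x)\le\alpha\big[\sigma+m+(1+\sigma)a\big],$$

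$$\mathbb E[W_0(x)]-r'(x)\le\alpha\big[(1-a/K)(1+\sigma+m)+(1+\sigma)a\big].$$

Let $\theta:=K(1+\sigma)/(1+\sigma+m)$. If $\theta\le1$, combine the two inequalities with weights $1-\theta$ and $\theta$. The terms in $a$ cancel, and taking the supremum gives $m\le\alpha(\sigma+m+\theta)$. If $\theta>1$, the same inequality follows from $m\le\alpha(1+\sigma)/(1-\alpha)$.

Let $m':=m-\alpha\sigma/(1-\alpha)$. If $m'>0$, then

$$(1-\alpha)m'\le\theta=\frac{K(1+\sigma)}{1+m'+\sigma/(1-\alpha)}\le K\max\Big\{\frac1{1+m'},\,1-\alpha\Big\}.$$

Hence $m'\le\max\{K,\sqrt{K/(1-\alpha)}\}$. The bound from the design is at most $1+\sigma+m-b=1+m'$. $\square$
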